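# Deterministic Submodular Maximization in MapReduce Takes Θ̃(log k) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

All known constant-round, constant-ratio MapReduce (MR) algorithms for maximizing a monotone submodular function under a cardinality constraint $k$ are randomized. We prove that this is unavoidable. A deterministic $r$-round algorithm on $n$ elements has ratio at most $O(r)\,k^{-\Omega(1/r^2)}$, even if it has unlimited local computation and adaptively reshuffles all data in every round. The bound improves to $O(r)\,k^{-\Omega(1/r)}$ if the algorithm moves $O(n)$ elements in total, or if $n$ is large enough in terms of $k$. In either case, a constant ratio requires $\Omega(\log k/\log\log k)$ rounds, whereas two rounds suffice with randomness. We match this up to the $\log\log k$ factor with a deterministic $(1-1/e-\varepsilon)$-approximation that takes $O(\log k)$ rounds for fixed $\varepsilon$. It works on arbitrarily partitioned data and uses exhaustive search within each machine.

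## 1 Introduction

Choosing a small, representative part of a large data set is often modeled as submodular maximization. Let $\mathcal N$ be a set of $n$ elements, let $f:2^{\mathcal N}\to\mathbb R_+$, and write $f(B\mid A)=f(A\cup B)-f(A)$. The function is monotone and submodular if $f(e\mid A)\ge f(e\mid B)\ge0$ for all $e$ and all $A\subseteq B$. All our set functions vanish on $\emptyset$. The cardinality-constrained problem (SMCC) is

$$\mathrm{OPT}=\max\{f(S):S\subseteq\mathcal N,\ |S|\le k\}.$$

In the MR model (Appendix A), each of $\ell$ machines stores $\Psi\le n^{1-c}$ elements and can evaluate $f$ on subsets of what it stores. The *volume* of an algorithm is the total number of elements delivered to machines, including the initial placement. An $r$-round MR algorithm has volume $O(rn)$.

**Issue 1. Constant-round algorithms rely on randomness.** They partition the data at random [4, 5, 14] or sample from it [11, 12]. The DASH algorithms of Dey, Chen and Kuhnle [9] also use randomness within each machine. To meet the consistency requirement of [4, 5], they fix these coins in advance as a shared vector $\mathbf q$. Once $\mathbf q$ and the partitions are fixed, the computation is deterministic, and the guarantee is an average over these choices. One might hope that a good choice can be hard-wired, or found in a few extra rounds.

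**Issue 2. Known deterministic algorithms are inaccurate or slow.** GreeDi [15] has ratio $1/\Theta(\min\{\sqrt k,\ell\})$ [4]. Simulating the greedy algorithm [16] takes $\Theta(k)$ rounds, and passing a solution from machine to machine takes $\Omega(\ell)$. We know of no deterministic constant-ratio algorithm for general $f$ with polylogarithmically many rounds.

**Table 1.** Ratios and rounds, with $\varepsilon$ fixed in the last four rows. The final step on the primary machine counts as a round.

| Reference | Deterministic | Ratio | Rounds |
|---|---|---|---|
| RandGreeDi [4], R-DASH [9] | no | $\frac12(1-1/e)-\varepsilon$ | $2$ |
| Liu–Vondrák [12], G-DASH [9] | no | $1-1/e-\varepsilon$ | $O(1/\varepsilon)$ |
| GreeDi [15, 4] | yes | $1/\Theta(\min\{\sqrt k,\ell\})$ | $2$ |
| Greedy [16] | yes | $1-1/e$ | $O(k)$ |
| **Corollary 3** | yes | $1-1/e-\varepsilon$ | $O(\log k)$ |
| **Corollary 1**, any MR algorithm | yes | any constant | $\Omega(\sqrt{\log k/\log\log k})$ |
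| **Corollary 1**, volume $O(n)$ | yes | any constant | $\Omega(\log k/\log\log k)$ |
| **Corollary 1**, $n\ge n_0(k)$ | yes | any constant | $\Omega(\log k/\log\log k)$ |

**Issue 3. Known lower bounds do not explain the gap.** Indyk et al. [10] rule out good composable core-sets for adversarial partitions. The closest work is by Assadi and Khanna [1]. They show that an $r$-round coordinator protocol either sends $k\,n^{\Omega(1/r)}$ bits per machine or loses a factor $k^{\Omega(1/r)}$. Their bound covers randomized protocols. However, it forbids reshuffling, and for polynomial memory it gives only a constant number of rounds.

For explicit inputs, superconstant MR lower bounds face a circuit complexity barrier [18], which oracle models avoid [7]. For graph problems, Czumaj et al. [8] separate deterministic from randomized algorithms, but conditionally and only within the class of component-stable algorithms.

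**Technical Challenges.** A lower bound must reveal $f$ on *every* subset of every machine. The algorithm then regroups the elements, and the new machines may overlap the old ones heavily. All answers must extend to a single submodular function with a large optimum.

An algorithm has the opposite difficulty. Making a random sample redundant also makes most of the data redundant [11]. For a deterministic sample, it may eliminate nothing outside the sample.

**Question.** *Is randomness necessary for solving SMCC in constantly many MR rounds? If so, how many rounds does determinism cost?*

**Contributions.**

- We prove that randomness is necessary (Theorem 1). Every deterministic constant-round algorithm loses a factor polynomial in $k$. The bound is unconditional, and it allows adaptive reshuffling and unlimited local computation.
- We give a deterministic $(1-1/e-\varepsilon)$-approximation with $O(\log k)$ rounds and volume $n+o(n)$, provided $k\ell$ is polynomially smaller than $\Psi$ (Theorem 2).
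- Together, these results determine the deterministic round complexity, as a function of $k$, up to a $\log\log k$ factor. For algorithms of linear volume, they do so already when $n$ is polynomial in $k$.

## 2 Layered Functions and Proxy Sets

This section develops one tool for each theorem.

### 2.1 Layered Functions

Fix an integer $d\ge1$ and $\rho\in(0,1]$. Put $\theta=\rho^2/(2d^2)$ and $\beta=\theta^d$.

A *hierarchy* is a sequence of partitions $\Pi_1,\dots,\Pi_d$ of $\mathcal N$, each refining the previous one, with a weight $\omega(v)\ge0$ on each cell $v$ of each level. For $j<d$, the weight of $v\in\Pi_j$ equals the total weight of its children, which are the cells of $\Pi_{j+1}$ inside it.

- A set is *light at level $i$* if the cells of $\Pi_i$ that it meets have total weight at most $\beta k$. Subsets of light sets are light.
- A set $O$ *fits* if $|O\cap v|\le\omega(v)$ for all $v\in\Pi_d$, and hence for the cells of every level.

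**Lemma 1.** *To every hierarchy one can assign a monotone submodular function $f$ such that:*

1. *If $T$ is light at level $i$, then $f(T)$ does not depend on levels $i+1,\dots,d$.*
2. *If $T$ is light at level $d$ and $|T|\le k$, then $f(T)\le2\rho k$.*
3. *If $O$ fits and $|O|\le k$, then $f(O)\ge|O|$.*

Revealing one layer per round is a familiar strategy [1, 3]. Here the layers need not be drawn in advance, so an adversary can choose each one in response to the algorithm.

*Proof.* Let $a_j=1-(j-1)\theta$, which is positive for $j\le d$. For $j\le i\le d$ and $v\in\Pi_j$, define recursively

$$B_{i,v}(T)=\min\{\theta^{\,i-d}\omega(v),\ A_{i,v}(T)\},\qquad
A_{i,v}(T)=\begin{cases}a_i|T\cap v| & j=i,\\[2pt] \theta|T\cap v|+\sum_{u\text{ child of }v}B_{i,u}(T)& j<i.\end{cases}$$

Let $g_i=\sum_{v\in\Pi_1}B_{i,v}$. It depends only on the first $i$ levels. Sums and truncations preserve monotone submodularity, so each $g_i$ is monotone submodular. Since $\theta+a_{j+1}=a_j$, downward induction on $j$ gives

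$$A_{i,v}(T)\le a_j|T\cap v|\le|T\cap v|.\tag{1}$$

With $\Delta=\rho k/d$, set

$$f(T)=\min\Big\{k,\ \ \rho|T|+\min_{1\le i\le d}\big[(i-1)\Delta+g_i(T)\big]\Big\}.\tag{2}$$

*Marginals decrease with $i$.* Fix $i<d$, a set $T$ and $e\notin T$. We show by downward induction on $j\le i$ that $B_{i+1,v}(e\mid T)\le B_{i,v}(e\mid T)$ for all $v\in\Pi_j$. We may assume $e\in v$, as otherwise both sides vanish.

First, $A_{i+1,v}(e\mid T)\le A_{i,v}(e\mid T)$. For $j<i$ this follows from the induction hypothesis. For $j=i$, the left side is at most $\theta+a_{i+1}=a_i$, which equals the right side.

Next, let $\lambda=\theta^{\,i-d}\omega(v)$. By (1), $A_{i+1,v}(T)\ge\theta|T\cap v|\ge\theta A_{i,v}(T)$. Therefore

$$\begin{aligned}B_{i+1,v}(e\mid T)&=\min\{A_{i+1,v}(e\mid T),\ (\theta\lambda-A_{i+1,v}(T))_+\}\\&\le\min\{A_{i,v}(e\mid T),\ (\lambda-A_{i,v}(T))_+\}=B_{i,v}(e\mid T).\end{aligned}$$

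It follows that $g_i-g_{i'}$ is monotone whenever $i\le i'$.

*Submodularity.* We use a standard argument [13]. Let $p_i=(i-1)\Delta+g_i$ and $p=\min_ip_i$. Suppose $p(X)=p_i(X)$ and $p(Y)=p_{i'}(Y)$, with $i\le i'$. Then

$$\begin{aligned}p(X)+p(Y)&=p_{i'}(X)+p_{i'}(Y)+(p_i-p_{i'})(X)\\&\ge p_{i'}(X\cup Y)+p_{i'}(X\cap Y)+(p_i-p_{i'})(X\cap Y)\\&\ge p(X\cup Y)+p(X\cap Y).\end{aligned}$$

So $p$ is submodular, and it is clearly monotone. The same then holds for $f$.

*Parts 1 and 2.* Let $T$ be light at level $i$. If $|T|>k/\rho$, then $f(T)=k$ for every hierarchy. Otherwise,

$$g_i(T)\le(i-1)\theta|T|+\sum_{v\in\Pi_i}B_{i,v}(T)\le\frac{d\theta k}{\rho}+\theta^{1-d}\beta k=\frac{\rho k}{2d}+\theta k\le\Delta.$$

Hence $p_i(T)\le i\Delta\le p_{i'}(T)$ for all $i'>i$. These terms can be dropped from (2), which proves part 1. If $i=d$ and $|T|\le k$, we get $f(T)\le\rho k+d\Delta=2\rho k$.

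*Part 3.* If $O$ fits, then (1) gives $A_{i,v}(O)\le\omega(v)\le\theta^{\,i-d}\omega(v)$. No truncation changes any value, so $g_i(O)=|O|$ for all $i$. Thus $f(O)\ge|O|$. ∎

### 2.2 Proxy Sets

Fix $\varepsilon\in(0,1)$ and $s\ge2$, and define

$$\kappa=\frac{\varepsilon}{16},\qquad b=1+\Big\lceil\frac{128k}{\varepsilon^2}\Big\rceil,\qquad u_i=1+\kappa i,\qquad L=\sum_{i=0}^{b-1}\frac1{u_i}.$$

Then $8k/\varepsilon\le u_{b-1}\le b$ and $1\le L=O(\varepsilon^{-1}\log(2k/\varepsilon))$.

Let $\varphi$ be monotone submodular on a nonempty set $P\subseteq\mathcal N$, with all marginals at most $2$. Call $Q\subseteq P$ *dense* if $|Q|\ge|P|/s$. A set $Z\subseteq P$ is a *proxy set* for $(\varphi,P)$ if, for every dense $Q$, some distribution $\zeta$ on $Z$ satisfies

$$\big|\mathbb E_{z\sim\zeta}\,\varphi(z\mid A)-\mathbb E_{e\in Q}\,\varphi(e\mid A)\big|\le1/L\qquad\text{for all }A\subseteq P,\ |A|\le2b.\tag{3}$$

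Here $e$ is uniform in $Q$. The notion is in the spirit of dense model theorems [17].

**Lemma 2.** *There is a proxy set of size $O(s\,b\,L^4\log^2n)$.*

The proof is in Appendix C.

For nonempty $Q$, draw $e_1,e_2,\dots$ independently and uniformly from $Q$, and let $T_i=\{e_1,\dots,e_i\}$. Define the potential

$$\Phi(\varphi,Q)=\sum_{i=0}^{b-1}\frac{\mathbb E\,\varphi(e_{i+1}\mid T_i)}{u_i}\ \in[0,2L].$$

The next lemma shows that lowering the values of the proxies lowers the potential of *every* dense set. This holds even if no other singleton value changes.

**Lemma 3.** *Let $Z$ be a proxy set for $(\varphi,P)$, and let $\varphi'$ be monotone submodular on $P$. Suppose that*

- *$\varphi'(e\mid A)\le\varphi(e\mid A)$ and $\varphi(A)-\varphi'(A)\le2k$ for all $e$ and $A$;*
- *$\varphi(z)\ge1+\varepsilon$ and $\varphi'(z)\le1$ for all $z\in Z$.*

*Then $\Phi(\varphi',Q)\le\Phi(\varphi,Q)-\varepsilon/2$ for every dense $Q$.*

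*Proof.* Fix $Q$ and its distribution $\zeta$. Draw $z_1,z_2,\dots$ from $\zeta$, independently of each other and of the $e_i$. Let $U_j=\{z_1,\dots,z_j\}$ and $F(j,i)=\mathbb E\,\varphi(U_j\cup T_i)$. Extend $F$ to real first arguments by linear interpolation, and put

$$p(u,i)=F(u,i+1)-F(u,i),\qquad a(u,i)=\frac{F(u,i)-F(0,i)}{u}.$$

By submodularity, $F(\cdot,i)$ is concave and $p(\cdot,i)$ is nonincreasing. So the following quantities are nonnegative:

$$X_i=a(u_i,i)-a(u_i,i+1)=\frac{p(0,i)-p(u_i,i)}{u_i}\qquad(0\le i<b),$$

$$Y_i=a(u_{i-1},i)-a(u_i,i)\qquad(1\le i<b).$$

Informally, $X_i$ is the value that a proxy loses to a further sample from $Q$, and $Y_i$ is the value it loses to further proxies. With $a_*=a(u_{b-1},b)\ge0$, they telescope:

$$\sum_iX_i+\sum_iY_i=\mathbb E_{z\sim\zeta}\,\varphi(z)-a_*.\tag{4}$$

In particular, $\sum_iX_i\le2$. Define primed quantities in the same way from $\varphi'$, using the same samples. They are also nonnegative and satisfy the primed version of (4).

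*Lower bound for $\varphi$.* The slope of $F(\cdot,i)$ on $(j,j+1)$ is $\mathbb E\,\varphi(z_{j+1}\mid U_j\cup T_i)$. For $j\le u_i$, it is within $1/L$ of $p(j,i)$, by (3). So all slopes on $[0,u_i]$ lie in the interval

$$[\,p(u_i,i)-1/L,\ \ p(0,i)+1/L\,],$$

which has length $u_iX_i+2/L$.

Now $a(u_{i-1},i)$ is the average slope on $[0,u_{i-1}]$. If $\sigma$ denotes the average slope on $[u_{i-1},u_i]$, then

$$Y_i=\frac{\kappa}{u_i}\big(a(u_{i-1},i)-\sigma\big)\le\kappa X_i+\frac{2\kappa}{Lu_i}.$$

Summing gives $\sum_iY_i\le4\kappa=\varepsilon/4$. By (4),

$$\sum_iX_i\ge1+\tfrac34\varepsilon-a_*.$$

*Upper bound for $\varphi'$.* We have $0\le\varphi-\varphi'\le2k$, so $a_*-a'_*\le2k/u_{b-1}\le\varepsilon/4$. Since $Y'_i\ge0$, the primed version of (4) gives

$$\sum_iX'_i\le1-a'_*\le1+\tfrac14\varepsilon-a_*.$$

Finally, $\Phi(\varphi,Q)=\sum_iX_i+\sum_ip(u_i,i)/u_i$, and likewise for $\varphi'$. As $p'\le p$, the two bounds prove the lemma. ∎

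## 3 Lower Bounds for Deterministic Algorithms

**Motivation.** *Can adaptive reshuffling replace a random partition?*

**Description.** The adversary builds a hierarchy, one level per round. After seeing where the algorithm sends the elements, it chooses the next level so that every machine is light. By Lemma 1, it can then answer all queries without knowing the later levels.

**Theorem 1.** *Consider a deterministic algorithm with $r\ge1$ rounds, memory $\Psi\ge k$, and volume at most $Cn$, where $C\ge1$ and $n\ge k$. There is a monotone submodular $f$ with $\mathrm{OPT}>0$ on which its output $S$ satisfies*

$$f(S)\le32(r+1)\,\xi^{1/(2r+2)}\,\mathrm{OPT},\qquad\text{where }\ \xi=\max\{\Psi/n,\ Ck^{-1/(4C)}\}.$$

*If $\Psi/n$ is small enough in terms of $k$, $r$ and $C$, the same holds with $\xi=1/k$.*

**Overview of Proof.** The hierarchy must keep all machines light and still admit a large set that fits. The following lemma, proved in Appendix B, gives two ways to arrange this. The first groups the machines into a few bins and records which bins each element has visited. The second maintains $k$ shrinking sets that no delivery mixes.

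**Lemma 4.** *Let $D\ge1$. Families $\mathcal D_1,\dots,\mathcal D_d$ of subsets of $\mathcal N$ arrive one at a time. Each set has size at most $\Psi$, and all sizes sum to at most $Dn$. Assume one of the following:*

- *(a) $\Psi\le\beta n/(2d)$ and $(4dD/\beta)^{2D}\le k/4$;*
- *(b) $d\le\beta k$ and $\Psi\le\gamma n$, for a suitable $\gamma=\gamma(k,d,D)>0$.*

*Then level $i$ of a hierarchy can be chosen on seeing $\mathcal D_i$ so that every union of at most one set from each of $\mathcal D_1,\dots,\mathcal D_i$ is light at level $i$. Moreover, some set $O$ with $k/4\le|O|\le k$ fits the final hierarchy.*

*Proof of Theorem 1.* Let $d=r+1$ and $\rho=4d\,\xi^{1/(2d)}$. The claimed ratio is $8\rho$, so we may assume $\rho\le1$. Then $\beta=8^d\xi\ge12d\xi$.

For $i\le r$, let $\mathcal D_i$ consist of the sets delivered to the machines in round $i$. Let $\mathcal D_d=\{S\}$. The total size is at most $Dn$ with $D=2C$.

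For the first value of $\xi$, we have $\Psi\le\xi n\le\beta n/(2d)$ and

$$(4dD/\beta)^{2D}\le\big(\tfrac23k^{1/(4C)}\big)^{4C}\le k/4,$$

so (a) holds. For $\xi=1/k$ and small enough $\Psi/n$, (b) holds.

Run the algorithm against the strategy of Lemma 4. In round $i$, the set of all elements a given machine has received is light at level $i$. By Lemma 1(1), its queries have the same answers under every completion of the hierarchy, and we give those answers.

Let $f$ be the function of the final hierarchy. All answers agree with $f$, so the algorithm outputs $S$ on input $f$. The set $S$ is light at level $d$, so $f(S)\le2\rho k$. By Lemma 1(3), $\mathrm{OPT}\ge k/4$. ∎

**Corollary 1.** *Let $k\le\Psi\le n^{1-c}$ for a constant $c>0$, and consider deterministic $r$-round MR algorithms.*

1. *The ratio is at most $O(r)\,k^{-\Omega(1/r^2)}$. A constant ratio needs $\Omega(\sqrt{\log k/\log\log k})$ rounds.*
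2. *If the volume is $O(n)$, the ratio is at most $O(r)\,k^{-\Omega(1/r)}$.*
3. *If $n\ge n_0(k)$, the ratio is at most $O(r)\,k^{-1/(2r+2)}$.*

*In cases 2 and 3, a constant ratio needs $\Omega(\log k/\log\log k)$ rounds.*

*Proof.* Note that $\Psi/n\le n^{-c}\le k^{-c}$. For parts 1 and 2, apply Theorem 1 with $C=O(r)$ and $C=O(1)$, respectively. In both cases $C^{1/(2r+2)}=O(1)$.

Part 3 is trivial for $r>\log k$. Otherwise $r$ and $C$ are bounded in terms of $k$, so the last sentence of Theorem 1 applies for large $n$. The round bounds follow by taking logarithms. ∎

The theorem also limits what data duplication or a very short random seed can achieve.

**Corollary 2.** *Let $k\le\Psi\le n^{1-c}$ and $k\to\infty$. To achieve a constant ratio in constantly many rounds, a deterministic algorithm needs volume $\Omega(n\log k/\log\log k)$. A randomized MR algorithm needs $(1-o(1))\log_2\log k$ random bits.*

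*Proof.* Theorem 1 forces $\xi=\Omega(1)$, hence $C\log(2C)=\Omega(\log k)$.

Given an algorithm with $t$ random bits, run it with every seed on separate machines. Evaluate the outputs in one more round and return the best. This algorithm is deterministic, its value is at least the original expected value, and its volume is $O(2^tn)$. ∎

## 4 A Deterministic Algorithm with Logarithmically Many Rounds

**Motivation.** *Does determinism cost only logarithmically many rounds, or as many as the known algorithms use?*

We follow the threshold and filtering schemes of [2, 11, 12], replacing random samples by proxy sets. The data is split arbitrarily as $\mathcal N_1\cup\dots\cup\mathcal N_\ell$. The parameters $\varepsilon$, $s$ and $L$ are those of Section 2.2, and $n\ge2$.

### 4.1 ProxyThreshold

**Description.** For a monotone submodular $h$ and a threshold $\tau>0$, define the capped function

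$$\hat h(T)=\min_{A\subseteq T}\big\{h(A)+2\tau|T\setminus A|\big\}.$$

A machine that can evaluate $h$ on the subsets of $T$ can compute $\hat h(T)$. The function $\hat h$ is monotone submodular, its marginals are at most $2\tau$, and $\hat h\le h$. Also,

$$\hat h(e\mid W)<2\tau\ \Longrightarrow\ h(e\mid W)\le\hat h(e\mid W).\tag{5}$$

These facts are proved in Appendix D. In each iteration, every machine finds a proxy set for its surviving elements by exhaustive search.

> **Algorithm 1** ProxyThreshold$(h,k',\tau)$, where $k'\le k$
>
> 1. $W\leftarrow\emptyset$.
> 2. Repeat $(\lfloor4L/\varepsilon\rfloor+1)\lceil\log_sn\rceil$ times, stopping early if $|W|=k'$:
>    - *On machine $j$:* let $\varphi=\hat h(\cdot\mid W)/\tau$ and $P_j=\{e\in\mathcal N_j:\varphi(e)>1+\varepsilon\}$. If $P_j\ne\emptyset$, send a smallest proxy set for $(\varphi,P_j)$ to the primary machine.
>    - *On the primary machine:* scan the received elements in a fixed order. Add $z$ to $W$ if $|W|<k'$ and $\hat h(z\mid W)\ge\tau$. Then broadcast $W$.
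> 3. Return $W$.

**Lemma 5.** *The output satisfies $h(W)\ge\tau|W|$. If $|W|<k'$, then $h(e\mid W)\le(1+\varepsilon)\tau$ for all $e\in\mathcal N$.*

*Proof.* The first claim holds because $h(W)\ge\hat h(W)\ge\tau|W|$.

Suppose $|W|<k'$ at the end, and fix a machine. Let $W_t$, $\varphi_t$ and $P^t$ denote the solution, the function and the machine's surviving set after $t$ iterations. The sets $P^t$ decrease with $t$.

If $P^t\neq\emptyset$, then Lemma 3 applies on $P^t$ with $\varphi=\varphi_t$ and $\varphi'=\varphi_{t+1}$:

- Marginals decrease because $W_t\subseteq W_{t+1}$.
- By monotonicity, $\varphi_t(A)-\varphi_{t+1}(A)\le\hat h(W_{t+1}\mid W_t)/\tau\le2k$.
- Each proxy $z$ lies in $P^t$, so $\varphi_t(z)>1+\varepsilon$. It was either added or rejected for its small marginal, so $\varphi_{t+1}(z)<1$.

Let $R=\lfloor4L/\varepsilon\rfloor+1$ and $Q=P^{t+R}$. Suppose $Q$ is nonempty and $|Q|\ge|P^t|/s$. Then $Q$ is dense in each of $P^t,\dots,P^{t+R-1}$. Its potential therefore drops by at least $R\varepsilon/2>2L$, which is impossible.

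So every $R$ iterations shrink a nonempty surviving set by a factor greater than $s$. At the end all surviving sets are empty, and (5) completes the proof. ∎

### 4.2 ProxyGreedy

**Description.** The full algorithm guesses $\mathrm{OPT}$ within a factor of two. For each guess, it calls ProxyThreshold with $O(1/\varepsilon)$ decreasing thresholds.

> **Algorithm 2** ProxyGreedy$(f,k)$
>
> 1. Compute and broadcast $\Gamma=\max_ef(e)$. If $\Gamma=0$, return $\emptyset$.
> 2. In parallel for each $G\in\{2^i\Gamma:0\le i\le\lceil\log_2k\rceil\}$:
>    - $S_G\leftarrow\emptyset$.
>    - For $j=0,\dots,J=\lceil\log_{1+\varepsilon}12\rceil$, while $|S_G|<k$: set $\tau_j=(1+\varepsilon)^{-j}G/k$ and add ProxyThreshold$(f(\cdot\mid S_G),\,k-|S_G|,\,\tau_j)$ to $S_G$.
> 3. Return the best $S_G$.

**Theorem 2.** *ProxyGreedy is deterministic and returns a set $S$ with $|S|\le k$ and*

$$f(S)\ge(1-1/e-2\varepsilon)\,\mathrm{OPT}.$$

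*It uses $O(\varepsilon^{-3}\log(2k/\varepsilon)\lceil\log_sn\rceil)$ rounds. In each round, every machine exchanges at most $sk\cdot\mathrm{poly}(\log n,1/\varepsilon)$ elements with the primary machine.*

*Proof.* Each guess makes $O(1/\varepsilon)$ calls, and each iteration of a call takes two rounds. This gives the round bound. Lemma 2 bounds the messages for each of the $O(\log2k)$ guesses.

Since $\Gamma\le\mathrm{OPT}\le k\Gamma$, some guess has $\mathrm{OPT}\le G\le2\,\mathrm{OPT}$. For this guess, let $\delta_j=\mathrm{OPT}-f(S_G)$ just before call $j$, and let $w_j$ be the number of elements that call adds.

We have $\delta_0\le k\tau_0$. If call $j\ge1$ takes place, Lemma 5 and submodularity give $\delta_j\le(1+\varepsilon)k\tau_{j-1}=(1+\varepsilon)^2k\tau_j$. Hence, for every call,

$$\delta_{j+1}\le\delta_j-\tau_jw_j\le\delta_j\exp\Big(-\frac{w_j}{(1+\varepsilon)^2k}\Big).$$

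If $\sum_jw_j=k$, the final gap is at most $e^{-1/(1+\varepsilon)^2}\mathrm{OPT}\le(1/e+2\varepsilon)\mathrm{OPT}$. Otherwise, Lemma 5 bounds it by $(1+\varepsilon)k\tau_J\le G/6\le\mathrm{OPT}/3<\mathrm{OPT}/e$. ∎

**Corollary 3.** *Fix $\varepsilon,\delta>0$, and suppose $k\ell\le\Psi n^{-\delta}$, $k\ge2$ and $n$ is large. There is a deterministic MR algorithm with ratio $1-1/e-\varepsilon$, $O(\log k)$ rounds and volume $n+o(n)$.*

*Proof.* Apply Theorem 2 with $\varepsilon/2$ and $s=n^{\delta/2}$. After the initial placement, the total traffic is $\ell sk\cdot\mathrm{polylog}\,n=o(\Psi)$. ∎

For example, take $\Psi=n^{2/3}$, $\ell=\Theta(n^{1/3})$ and $k=n^{1/4}$, with linear volume. Two randomized rounds give a constant ratio [4]. The best deterministic algorithm takes between $\Omega(\log n/\log\log n)$ and $O(\log n)$ rounds.

## 5 Conclusion

The randomness in constant-round MR algorithms for SMCC cannot be removed. Without it, the round complexity as a function of $k$ is $\tilde\Theta(\log k)$, for every constant ratio below $1-1/e$.

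Three limitations remain.

- The threshold $n_0(k)$ in Corollary 1 is of tower type. When $n$ is polynomial in $k$ and all data may move in every round, we leave a gap between $\tilde\Omega(\sqrt{\log k})$ and $O(\log k)$.
- ProxyGreedy uses exponential local computation. We do not know whether its round bound can be achieved in deterministic polynomial time.
- The lower bound concerns general functions given by an oracle. It does not apply to explicitly represented classes such as coverage functions.

## A MapReduce Model

As in [5, 9], there are $\ell$ machines of memory $\Psi$, with $\ell\Psi=O(n)$. We assume $k\le\Psi\le n^{1-c}$ for a constant $c>0$.

At the start of a round, each machine receives at most $\Psi$ elements. In round 1, this is the initial placement. The machine then computes and sends $O(\Psi)$ data. Elements are indivisible, and the only access to $f$ is a value oracle for subsets of the elements a machine holds. Local computation is unrestricted.

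Theorem 1 holds in a stronger model, in which only the rounds, the size of each delivery and the volume are limited:

- The algorithm chooses the initial placement and may use any number of machines.
- A machine keeps every element it has received, and learns $f$ on all subsets of these elements.
- After each round, all answers become known to every machine at no cost.
- The next deliveries, and the output of size at most $k$, are arbitrary functions of the earlier answers.

If the algorithm is about to exceed a limit, or is undefined on a transcript, we stop it and output $\emptyset$. This changes nothing on valid inputs, so the adversary may assume that the limits always hold.

## B Analysis of the Adversary

*Proof of Lemma 4(a).* Let $t=\lceil2D/\beta\rceil$, and let $V_i$ be the total size of the sets in $\mathcal D_i$. Place these sets into $t$ bins, always choosing a bin of least total size. Each bin then has total size at most $V_i/t+\Psi$. Let $U_{i,x}$ be the union of the sets in bin $x$.

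The level-$i$ *signature* of an element $e$ is $\{(j,x):j\le i,\ e\in U_{j,x}\}$. Let $\Pi_i$ group the elements by signature, and set $\omega(v)=k|v|/n$. This defines a hierarchy.

A union of at most one set from each of $\mathcal D_1,\dots,\mathcal D_i$ lies in some $U_{1,x_1}\cup\dots\cup U_{i,x_i}$. This set is a union of cells of $\Pi_i$, and its size is at most $Dn/t+d\Psi\le\beta n$. So it is light.

The level-$d$ signatures have total size at most $Dn$. Thus at least $n/2$ elements have signatures of size at most $2D$. The number of such signatures is at most

$$(dt+1)^{2D}\le(4dD/\beta)^{2D}\le k/4,$$

and their cells have total weight at least $k/2$.

Form $O$ by taking $\lfloor\omega(v)\rfloor\le|v|$ elements from each of these cells. Then $O$ fits, and $k/2-k/4\le|O|\le k$. ∎

*Proof of Lemma 4(b).* Define

$$\alpha_0=\frac1{2k},\qquad\mu_i=\frac{2D}{\alpha_{i-1}},\qquad\alpha_i=\frac{\alpha_{i-1}k^{-\mu_i}}4,\qquad\gamma=\frac{\alpha_d^2}{2Dk}.$$

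We maintain disjoint *live* sets $E^i_1,\dots,E^i_k$, each of size at least $\alpha_in$. We require that $E^i_x\subseteq E^{i-1}_x$ and that each set in $\mathcal D_i$ meets at most one live set of level $i$. For $i=0$, take any $k$ disjoint sets of size $\lfloor n/k\rfloor$.

Given $\mathcal D_i$, color its sets independently and uniformly with $k$ colors. Let $E^i_x$ consist of those $e\in E^{i-1}_x$ for which every set of $\mathcal D_i$ containing $e$ has color $x$. A set of color $x$ can then meet only $E^i_x$.

At most $Dn/\mu_i=\alpha_{i-1}n/2$ elements lie in more than $\mu_i$ sets. Hence

$$\mathbb E|E^i_x|\ge\tfrac12\alpha_{i-1}n\,k^{-\mu_i}=2\alpha_in.$$

Recoloring one set $Y$ changes $|E^i_x|$ by at most $|Y|$. By the Efron–Stein inequality, the variance is at most $\sum_Y|Y|^2\le\gamma Dn^2$. Chebyshev's inequality gives

$$\Pr\big[|E^i_x|<\alpha_in\big]\le\gamma D/\alpha_i^2\le1/(2k).$$

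So some coloring works for all $x$, and we fix it.

Let $\Pi_0$ consist of the initial live sets and their complement. Obtain $\Pi_i$ by splitting each $E^{i-1}_x$ into $E^i_x$ and the remainder, dropping empty cells. Give live sets weight $1$ and all other cells weight $0$.

A union as in the lemma meets at most $i\le d\le\beta k$ live sets of level $i$, so it is light. Taking one element from each $E^d_x$ gives a set of size $k$ that fits. ∎

## C Analysis of Proxy Sets

*Proof of Lemma 2.* We use a net of short samples, as in [6]. Call the maps $e\mapsto\varphi(e\mid A)$ with $|A|\le2b$ *tests*. They take values in $[0,2]$, and their number is $M\le(n+1)^{2b}$. By Hoeffding's inequality, the mean of a test over $t$ independent samples deviates from its expectation by more than $\eta$ with probability at most $2e^{-t\eta^2/2}$.

Let $q=\lceil32L^2\ln(3M)\rceil$. By a union bound, every dense $Q$ has a sequence of $q$ elements whose means match those of $Q$ within $1/(4L)$ on all tests. Assign one such sequence to each dense set, and choose one representative set for each sequence used. There are at most $n^q$ representatives. Every dense set matches its representative within $1/(2L)$ on all tests.

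Draw $m$ independent uniform samples from $P$, and fix a representative $Q^*$. By the Chernoff bound, at least $m/(2s)$ samples fall in $Q^*$, except with probability $e^{-m/(8s)}$. Conditioned on their number, these samples are independent and uniform in $Q^*$. So they exist and match $Q^*$ within $1/(2L)$ on all tests, except with total probability at most

$$e^{-m/(8s)}+2Me^{-m/(16sL^2)}\le3Me^{-m/(16sL^2)}.$$

For the least integer $m>16sL^2(q\ln n+\ln(3M))$, some outcome works for all representatives. Let $Z$ be the set of sampled elements.

Given a dense $Q$, let $\zeta$ be the empirical distribution of the samples in its representative. Then (3) holds, and $|Z|\le m=O(s\,b\,L^4\log^2n)$. ∎

## D Analysis of the Capped Function

The function $\hat h$ is the convolution of $h$ with a modular function [13]. We verify the properties used in Section 4.1.

Choosing $A=T$ gives $\hat h\le h$. If $A$ and $A'$ are minimizers for $T$ and $T'$, then using $A\cup A'$ for $T\cup T'$ and $A\cap A'$ for $T\cap T'$ proves submodularity.

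Let $e\notin W$. A minimizer for $W$ is feasible for $W\cup\{e\}$, so $\hat h(e\mid W)\le2\tau$. Now let $A$ be a minimizer for $W\cup\{e\}$.

- If $e\notin A$, then $A$ is feasible for $W$, and $\hat h(e\mid W)\ge2\tau$.
- If $e\in A$, then $A\setminus\{e\}$ is feasible for $W$, and $\hat h(e\mid W)\ge h(e\mid A\setminus\{e\})\ge h(e\mid W)\ge0$.

This proves monotonicity and (5). For $e\in W$, both marginals in (5) are zero. ∎
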